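\documentclass[12pt]{article}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\cube}{\mathsf{c}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

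\title{Greedy Random Forests Are Local:\\ Normality and Inference for Nonregular Cross-Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a random forest is compared with a benchmark that is already correct, the cross-fitted difference in losses is driven by the estimation noise of the forest, and the usual central limit theorems do not apply.
\citet{fava} showed that normality survives if the learner is local.
Whether greedy forests have any such property was left open: each split depends on every outcome in its node, and the same outcomes determine the predictions.
I prove a locality theorem for forests of balanced CART trees, with no honesty and with subsamples proportional to the sample size.
It yields a central limit theorem for $K$-fold and out-of-bag statistics that assumes no stability, locality, or nondegeneracy of the forest.
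I then construct a standard error from the trees already grown.
The resulting intervals have asymptotically exact coverage whether or not the benchmark is correct, and they give tests of predictive power, goodness of fit, and treatment effect heterogeneity.
\end{abstract}

\section{Introduction}

Random forests \citep{breiman} are usually judged by held-out predictions, obtained by $K$-fold cross-fitting or out of bag.
Analysts ask whether the forest beats a linear model, whether it predicts anything at all, or whether it has found heterogeneity in a treatment effect.
In each case the leading null hypothesis is that a simpler benchmark is already correct.
The stability conditions behind conventional cross-validation intervals \citep{bayle20,austern} can fail in such comparisons \citep{bayle26}, and conventional tests based on forests over-reject in simulations \citep{wager25}.
\citet{athey19}, who apply an out-of-bag calibration test to causal forests, caution that it lacks an asymptotic justification.

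\citet{fava} identified a way forward.
He proved that a cross-fitting estimator remains asymptotically normal, with a corrected variance, if the learner satisfies a weak stability condition and a locality condition.
In his random forest simulations, conventional 95\% intervals cover as little as 84.5\% of the time, while the corrected intervals are close to nominal.
He argues that locality is plausible for nonparametric learners, but does not verify it for forests.

I make two contributions.
First, I prove that greedy forests are local, in a sense strong enough to give a central limit theorem (CLT) in the nonregular case.
The assumptions on the forest concern only how it is tuned.
Second, I construct a variance estimator that needs no refitting and gives asymptotically exact intervals in both the regular and the nonregular case.

To see the difficulty, suppose that $Y_i=\mu+\eps_i$ with $\E[\eps_i\mid X_i]=0$, and compare the squared error of a forest with that of the training mean.
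To first order, the error of the cross-fitted comparison is proportional to
\begin{equation}\label{eq.intro}
\sum_{i=1}^n \eps_i\,\hat\nu_i(X_i),
\end{equation}
where $\hat\nu_i$ is the noise fitted by the trees that evaluate observation $i$.
If the partitions ignored the outcomes, \eqref{eq.intro} would be a quadratic form in $\eps$, and classical results would apply.
Greedy trees raise three obstacles.
One outcome can move the root split and thereby change predictions everywhere.
The leaves are selected because their noise is unusual, so one cannot condition on the partition and treat leaf means as centered.
Finally, averaging trees cancels an unknown share of their noise, so even the scale of \eqref{eq.intro} is not evident.

Existing distribution theory avoids these obstacles.
CLTs for forest predictions at a point use small subsamples \citep{mentch}, honest trees with a vanishing subsampling fraction \citep{wager18}, or weights that do not depend on the outcomes \citep{cattaneo,shi}.
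For greedy trees without honesty, consistency and uniform concentration are known \citep{scornet,walther}.
For nonregular cross-fitting, \citet{he} and \citet{xu} derive limit laws, typically non-normal, when the fitted score is governed by a finite-dimensional statistic.
None of these results gives the distribution of \eqref{eq.intro}.

My argument rests on the observation that a greedy split can be found while reading very little of the data.
Lay a grid over the covariate space and reveal only the sum of the outcomes in each grid cube.
These sums locate the nearly optimal cuts.
Because a random walk spends little time near any fixed curve, the nearly optimal cuts lie in a vanishing fraction of the cubes, and reading those cubes identifies the optimal cut exactly.
Repeating this recovers the upper levels of many trees at once.
Given everything that was read, different regions of the covariate space are independent, and the trees finish growing separately in each.
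I then show that what was read carries almost no information about \eqref{eq.intro}.
The idea that a function computable with few queries is nearly independent of diffuse statistics comes from the theory of noise sensitivity \citep{bks,schramm}, although I use none of its theorems.

Section~\ref{sec.setup} defines the forest and the estimand.
Section~\ref{sec.clt} states the locality theorem and the CLT, and Section~\ref{sec.inference} constructs confidence intervals and tests.
Section~\ref{sec.conclusion} discusses what remains open.
The appendix contains the proofs.

\section{Setting and Notation}\label{sec.setup}

Let $W_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ from $P$, with $X_i\in[0,1]^d$ and $d$ fixed.
Write $\mu(x)=\E[Y\mid X=x]$, $\eps=Y-\mu(X)$, and $\sigma^2(x)=\E[\eps^2\mid X=x]$.
I also use $P$ for the law of $X$.

\paragraph{Trees.}
A tree is grown on a bag $J\subseteq\{1,\dots,n\}$, starting from $[0,1]^d$.
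A node with $N<k$ observations from the bag is a leaf.
Otherwise a nonempty set of candidate coordinates is drawn, independently across nodes, and each singleton has probability at least $\pi>0$.
Along a candidate coordinate, a cut midway between the $t$-th and $(t+1)$-th observations is admissible if $\omega N\le t\le(1-\omega)N$, where $\omega\in(0,1/2)$ is fixed.
The tree takes the admissible cut with the largest gain, that is, the largest reduction in the sum of squared residuals.
Ties are broken in a fixed order.
The prediction is the mean of $Y_j$ over the observations $j\in J$ in the leaf.

This is the CART rule of \citet{cart}, with balance and random-split requirements like those of \citet{meinshausen} and \citet{wager18}.
The same outcomes choose the cuts and form the leaf means.

\paragraph{Forests.}
Fix $p\in(0,1)$.
The forest has $B$ independently randomized trees $h_1,\dots,h_B$.
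Tree $b$ has a bag $J_b$ and an evaluation set $I_b$, formed in one of two ways.
\begin{itemize}
\item \emph{$K$-fold cross-fitting}, with $K\ge2$ fixed.
The observations and the trees are divided equally among $K$ folds, and $I_b$ is the fold of tree $b$.
Each $i\notin I_b$ enters $J_b$ independently with probability $p$.
Put $a_{bi}=K\one\{i\in I_b\}$.
\item \emph{Out-of-bag evaluation}.
Each $i$ enters $J_b$ independently with probability $p$, and $I_b$ is the complement of $J_b$.
Put $a_{bi}=\one\{i\in I_b\}/(1-p)$.
\end{itemize}
Each tree comes with a benchmark predictor $\beta_b$, which may be any function of the observations outside $I_b$ and of random numbers private to tree $b$.
Let $\hat\mu_i$ and $\hat\beta_i$ be the averages of $h_b$ and $\beta_b$ over the trees with $i\in I_b$.
Empty averages are zero.

\paragraph{Estimator and estimand.}
Fix $\lambda\in\mathbb{R}$.
For predictors $h$ and $\beta$, define the score
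$$
f_{h,\beta}(x,y)=\{h(x)-\beta(x)\}\bigl[y-\beta(x)-\lambda\{h(x)-\beta(x)\}\bigr].
$$
With $\hat f_i=f_{\hat\mu_i,\hat\beta_i}$, the estimator and its estimand are
$$
\hat\theta=\frac1n\sum_{i=1}^n\hat f_i(W_i),\qquad \theta=\frac1n\sum_{i=1}^nP\hat f_i .
$$
As in \citet{bayle20} and \citet{fava}, $\theta$ measures performance on a new observation with the fitted models held fixed.

\begin{example}[Model comparison]\label{ex.compare}
For $\lambda=1/2$, $2f_{h,\beta}=(y-\beta)^2-(y-h)^2$.
Thus $2\theta$ is the reduction in test error from using the forest in place of the benchmark.
\end{example}

\begin{example}[Predictive power and goodness of fit]\label{ex.blp}
For $\lambda=0$, $\hat\theta$ is the numerator of the slope from regressing $Y_i-\hat\beta_i(X_i)$ on $\hat\mu_i(X_i)-\hat\beta_i(X_i)$.
With the training mean as benchmark, this gives a best linear predictor test of predictive power.
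With a linear model as benchmark, it gives a specification test.
\end{example}

\begin{example}[Treatment effect heterogeneity]\label{ex.hte}
In a randomized experiment, let $Y$ be the Horvitz--Thompson transform of the outcome, so that $\mu$ is the conditional average treatment effect.
Example~\ref{ex.blp} with a constant benchmark then tests whether this effect is constant, as in \citet{chernozhukov}.
The null allows heteroskedasticity, so permuting outcomes need not give a valid test.
\end{example}

\section{A CLT for Greedy Forests}\label{sec.clt}

I first state the assumptions, then the locality theorem, and then the CLT that follows from it.
For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.
For a random function $g$, I write $\|g\|_q=(\E\int|g|^q\,dP)^{1/q}$.

\begin{assumption}\label{ass.data}
For some constants $0<\underline c<\bar c<\infty$ and $\tau>0$:
\begin{enumerate}[label=\upshape(\roman*)]
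\item (Covariates). $X$ has a density on $[0,1]^d$ with values in $[\underline c,\bar c]$.
\item (Smoothness). $\mu$ and $\sigma^2$ are $\bar c$-Lipschitz.
\item (Noise). $\eps=\xi+\tau\zeta$, where $\E[\exp(\xi^2/\bar c)\mid X]\le2$ and $\zeta\sim\Nc(0,1)$ is independent of $(X,\xi)$.
\end{enumerate}
\end{assumption}

The noise may be heteroskedastic and skewed.
Its Gaussian component may be arbitrarily small, and the analyst can always supply one by jittering the outcomes once before the analysis.
Since the score is affine in $y$, jitter does not change $Pf_{h,\beta}$ for given $h$ and $\beta$.

\begin{assumption}\label{ass.tuning}
For a constant $A$ and all large $n$:
\begin{enumerate}[label=\upshape(\roman*)]
\item (Tuning). $(\log n)^A\le k\le n^{1/A}$ and $B\ge(\log n)^A$.
\item (Benchmark). One of the following holds:
\begin{itemize}
\item[\upshape(N)] $\max_b\|\beta_b-\mu\|_4\le k^{-1/2}(\log n)^{-A}$;
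\item[\upshape(R)] $\max_b\|\beta_b-\beta_\infty\|_4\to0$ for a fixed $\beta_\infty\in L^4(P)$ with $P(\beta_\infty-\mu)^2>0$.
\end{itemize}
\end{enumerate}
\end{assumption}

Below, ``$A$ large enough'' refers to a threshold that does not depend on $n$.
Part (i) describes deep trees, and it allows both the leaves and the number of trees to be polylogarithmic.
Case (N) is the nonregular case, in which the benchmark is correct and more precise than a tree.
Case (R) is the regular case.
A benchmark that converges in $\|\cdot\|_4$ at the parametric rate satisfies one of the two, whatever its limit.
By Lemma~\ref{lem.geometry}, a second forest whose node size $k'$ satisfies $k(\log n)^{3A}\le k'\le n^{1/A}$ falls under (N) for every $\mu$.

Let $\nu_b(x)$ be the mean of $\eps_j$ over the observations $j\in J_b$ in the leaf of tree $b$ that contains $x$.
This is the noise fitted by the tree, and it has size roughly $k^{-1/2}$.
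Divide $[0,1]^d$ along the first coordinate into $G$ slabs $S_1,\dots,S_G$ of equal width.
A \emph{weight} for tree $b$ is a vector $w\in\mathbb{R}^n$ that depends only on the bags, vanishes on $J_b$, and has entries bounded by a fixed constant.
An example is $a_b=(a_{bi})_i$.
Define
\begin{equation}\label{eq.Q}
Q_b(w,g)=\sqrt{\frac kn}\sum_{i:\,X_i\in S_g}w_i\,\eps_i\,\nu_b(X_i).
\end{equation}

\begin{theorem}[Locality of Greedy Trees]\label{thm.local}
Fix $\kappa>0$.
Let Assumptions~\ref{ass.data} and \ref{ass.tuning}(i) hold, with $A$ large enough given $\kappa$.
Take $G\le(\log n)^\kappa$ and any fixed set of $r\le(\log n)^\kappa$ trees.
There are a $\sigma$-field $\Fc$ and random variables $\tilde Q_b(w,g)$, indexed by these trees, their weights, and the slabs, such that:
\begin{enumerate}[label=\upshape(\alph*)]
\item given $\Fc$, the $G$ collections $\{\tilde Q_b(w,g)\}_{b,w}$ are independent and have mean zero;
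\item for all large $n$, $\|Q_b(w,g)-\tilde Q_b(w,g)\|_4\le(\log n)^{-\kappa}$ for every $b$, $w$, and $g$.
\end{enumerate}
\end{theorem}

Within a slab, the contributions of different trees can be strongly dependent, because an outcome that evaluates one tree trains another.
This is the source of the cross-fold correlation.
Theorem~\ref{thm.local} says that, given $\Fc$, essentially no dependence remains across slabs, and that conditioning on $\Fc$ introduces essentially no bias.

Now define the slab contributions of the whole forest and their sum of squares,
\begin{equation}\label{eq.V}
T_g=\frac1B\sum_{b=1}^BQ_b(a_b,g),\qquad V_n=\frac nk\sum_{g=1}^GT_g^2 .
\end{equation}

\begin{theorem}[Central Limit Theorem]\label{thm.clt}
Let Assumption~\ref{ass.data} hold, and let $G$ be the smallest power of two exceeding $(\log n)^{\kappa_0}$, for a large enough constant $\kappa_0$.
If Assumption~\ref{ass.tuning} holds in case (N) with $A$ large enough, then
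$$
\frac{n(\hat\theta-\theta)}{\sqrt{V_n}}\leadsto\Nc(0,1).
$$
Moreover, for a constant $C$, $(\log n)^{-C}\le kV_n/n\le(\log n)^C$ with probability tending to one.
\end{theorem}

The error of $\hat\theta$ therefore has order $(nk)^{-1/2}$, up to logarithms.
The lower bound on $V_n$ shows that neither averaging over trees nor dependence across folds can cancel more than a logarithmic factor.

\begin{remark}[Comparison with covariance locality]
\citet{fava} assumes a rate for the effect of replacing one training point, asymptotic uncorrelatedness of certain local covariances, and a cross-fold correlation bounded away from $-1$.
His normalization is deterministic.
Theorem~\ref{thm.local} formalizes his intuition in a different way, and I do not claim that forests satisfy his conditions as stated.
The upper splits affect the shapes of the leaves, so $V_n$ may remain random.
A standard error should therefore track the variance of the forest that was actually grown.
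\end{remark}

\section{Estimation of the Variance and Inference}\label{sec.inference}

The slabs are only a proof device, and the standard error does not use them.
Let $q_{bi}=\Pb(i\in J_b)\in\{0,p\}$, and let $f_b=f_{h_b,\beta_b}$ be the score of a single tree.
For $b\ne b'$, define
$$
c_{bi}=\frac{\one\{i\in J_b\}-q_{bi}}{1-q_{bi}},\qquad
z_{bb'i}=a_{bi}\,c_{b'i}\,f_b(W_i),\qquad
Z_{bb'}=\sum_{i=1}^nz_{bb'i}.
$$
Thus $Z_{bb'}$ contrasts the score of tree $b$ on observations that trained tree $b'$ with its score on observations that could have done so but did not.
Set
\begin{align}
\hat C&=\frac1{B^2}\sum_{b\ne b'}\Bigl(Z_{bb'}Z_{b'b}-\sum_{i=1}^nz_{bb'i}\,z_{b'bi}\Bigr),\label{eq.Chat}\\
\hat V&=\sum_{i=1}^n\{\hat f_i(W_i)-\hat\theta\}^2+\hat C,\qquad
\se=\frac{\sqrt{\max(\hat V,0)}}{n}.\label{eq.Vhat}
\end{align}
The first term of $\hat V$ gives the conventional standard error.
The correction $\hat C$ costs $O(B^2n)$ operations and no additional fits.

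For $K=2$ and $p=1/2$, $Z_{bb'}$ is an unstandardized version of the half-sample contrast of \citet{fava}, with a single tree as the learner.
The forest has already performed his resampling experiment, at the relevant training size.
Reading influences from bag membership follows \citet{whe}.
Adding products of mutual influences to a sum of squares parallels the second-order Stein formula \citep{bellec}.

\begin{theorem}[Asymptotically Exact Coverage]\label{thm.ci}
Let Assumptions~\ref{ass.data} and \ref{ass.tuning} hold with $A$ large enough.
In both case (N) and case (R), and for both $K$-fold and out-of-bag evaluation,
$$
\frac{\hat\theta-\theta}{\se}\leadsto\Nc(0,1).
$$
Hence $\hat\theta\pm z_{1-\alpha/2}\,\se$ covers $\theta$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.
\end{theorem}

The analyst does not need to know which case applies.
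Theorem~\ref{thm.ci} gives the interval for Example~\ref{ex.compare}, and the next result gives the tests in Examples~\ref{ex.blp} and \ref{ex.hte}.

\begin{corollary}[Tests]\label{cor.test}
Let Assumptions~\ref{ass.data} and \ref{ass.tuning}(i) hold with $A$ large enough, and take $\lambda=0$.
Suppose that $\beta_b(x)=\hat\gamma_b^\top\phi(x)$ for a fixed vector $\phi$ of Lipschitz functions, and that $\max_b\E|\hat\gamma_b-\gamma|^4=O(n^{-2})$ for some $\gamma$.
Then $\Pb(\hat\theta>z_{1-\alpha}\,\se)$ tends to $\alpha$ if $\mu=\gamma^\top\phi$, and to one otherwise.
\end{corollary}

\section{Conclusion}\label{sec.conclusion}

A greedy tree uses all of its training data at the root, but its upper splits can be recovered from coarse sums and a vanishing fraction of the observations.
This makes cross-fitted forest statistics asymptotically normal in the nonregular case, after studentization by a quantity computed from the same forest.

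The results are asymptotic, with large unoptimized powers of $\log n$, and I have not studied finite-sample accuracy.
They do not cover leaves of bounded size, unbalanced cuts, bootstrap weights, or signals that shrink at the same rate as the noise of the forest.
They also leave out the value of a thresholded treatment rule, whose score is not smooth in the prediction.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

Write $\ell=\log n$.
The constants $c,C>0$ depend only on $d,K,p,\omega,\pi,\lambda$, the bound on the weights, and the constants in Assumption~\ref{ass.data}.
They never depend on $A$, $\kappa$, or the other exponents chosen below.
The notation $x\lesssim y$ means $x\le\ell^Cy$ for all large $n$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$.
Every variable below that does not involve the benchmark has all its $L^q$ norms bounded by powers of $n$.
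For these variables, the exceptional events can be ignored when bounding moments.
In particular, I assume for each tree under discussion that $|J_b|\ge cn$ and $\bar a_b:=n^{-1}\sum_ia_{bi}\ge1/2$, as both hold w.o.p.

The \emph{design} consists of the bags and all other algorithmic randomness, with candidate sets drawn in advance for every node address.
Let $\Xc$ be the $\sigma$-field generated by the design and $X_1,\dots,X_n$.
Boxes are axis-parallel, diameters are in the maximum norm, and $|\cdot|$ is the Euclidean norm of a vector.
For a single tree I drop the index $b$ and write
$$
N(R)=\#\{j\in J:X_j\in R\},\qquad \Sigma(R)=\sum_{j\in J:\,X_j\in R}\eps_j .
$$
Order the $N$ observations of a node along one coordinate.
The gain of the cut after the $t$-th observation is $D_t^2/v_t^2$, where
\begin{equation}\label{eq.gain}
D_t=\sum_{j\le t}Y_{(j)}-\frac tN\sum_{j\le N}Y_{(j)},\qquad v_t^2=\frac{t(N-t)}N .
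\end{equation}
For admissible $t$, $\omega N/2\le v_t^2\le N/4$.

\subsection{Auxiliary Results}

Parts (a) and (b) of the first lemma are uniform bounds of the kind used by \citet{walther}.

\begin{lemma}[Uniform Bounds]\label{lem.uniform}
W.o.p., simultaneously for all boxes $R$:
\begin{enumerate}[label=\upshape(\alph*)]
\item $\bigl|N(R)-|J|P(R)\bigr|\lesssim\sqrt{nP(R)}+1$;
\item $|\Sigma(R)|\lesssim\sqrt{N(R)}$;
\item if $N(R)\ge k$, the best admissible cut of $R$ along each coordinate has gain $\gtrsim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Bernstein's inequality to the boxes with corners on the grid of mesh $1/n$.
Every box lies between two such boxes whose probabilities differ by $O(1/n)$.

For (b), condition on $\Xc$.
Boxes pick out at most $(n+1)^{2d}$ subsets of the bag, and each sum is sub-Gaussian.

For (c), condition also on $\xi_1,\dots,\xi_n$, and fix a subset of size $N\ge k$ and a coordinate.
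The admissible range contains $\lceil\ell^2\rceil$ disjoint pairs of adjacent blocks of length $m=\lfloor(1-2\omega)N/(4\ell^2)\rfloor$.
For the pair that meets at $t$, the difference of the two block sums is $D_{t+m}-2D_t+D_{t-m}$.
These differences are independent normal variables with variance $2m\tau^2$.
Whatever its mean, each lies in $[-\tau\sqrt m,\tau\sqrt m]$ with probability at most $0.6$.
Except with probability $0.6^{\ell^2}$, some admissible $t$ therefore has $|D_t|\ge\tau\sqrt m/4$, and its gain is at least $\tau^2m/(4N)$.
A union bound finishes the proof.
\end{proof}

Let $L_*$ be the largest integer with $\omega^{L_*}\ge n^{-1/4}$.
Nodes of depth at most $L_*$ contain at least $cn^{3/4}>k/\omega$ observations.
For $L\le L_*$, let $R_L(x)$ be the node of depth $L$ that contains $x$.

\begin{lemma}[Geometry and Local Means]\label{lem.geometry}
There is a constant $\varrho<1$ such that the following hold for every $x$, every fixed box $S$, and $A$ large enough.
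\begin{enumerate}[label=\upshape(\alph*)]
\item For $L\le L_*$, $\E\diam R_L(x)\le C\varrho^L$ and $\E P\{x\in S:R_L(x)\not\subseteq S\}\le C\varrho^{L/2}$.
\item W.o.p.\ $\sup|\nu|\lesssim k^{-1/2}$. Moreover, $\|h-\mu-\nu\|_4\lesssim1/k$.
\item For a fixed Lipschitz function $\phi$, $\|\int_S\phi\,\nu\,dP\|_2\lesssim1/k$, uniformly in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem.uniform}, which does not involve the candidate sets.
Every node has at least $\omega k$ observations, so every node satisfies
\begin{equation}\label{eq.counts}
\bigl|N(R)/|J|-P(R)\bigr|\lesssim P(R)\,k^{-1/2}.
\end{equation}

(a) By \eqref{eq.counts}, balance, and the density bounds, a cut multiplies the side it divides by at most $1-c$ in both children.
Given the data and the path so far, any specified coordinate is the only candidate with probability at least $\pi$.
Each side of $R_L(x)$ thus has expected length at most $\varrho^L$, with $\varrho=1-c\pi$.
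The points of $S$ within distance $\delta$ of its complement have probability at most $C\delta$.
For any other $x\in S$, Markov's inequality gives $\Pb(R_L(x)\not\subseteq S)\le C\varrho^L/\delta$.
Take $\delta=\varrho^{L/2}$.

(b) The first claim follows from Lemma~\ref{lem.uniform}(b).
For the second, $h-\nu$ is a leaf mean of $\mu$, so $|h-\mu-\nu|(x)\le C\diam R_{L_*}(x)$.
Diameters are at most one and $\varrho^{L_*}\le Cn^{-c}$.
The norm is therefore $O(n^{-c})$, which is $O(1/k)$ for large $A$.

(c) Let $R'$ be a node of depth $L_*$.
Summing over its leaves $R$,
$$
\int_{R'}\nu\,dP=\frac{\Sigma(R')}{|J|}+\sum_{R\subseteq R'}\frac{\Sigma(R)}{N(R)}\Bigl\{P(R)-\frac{N(R)}{|J|}\Bigr\}.
$$
By Lemma~\ref{lem.uniform}(b) and \eqref{eq.counts}, the absolute value is $\lesssim P(R')(n^{-3/8}+1/k)$.
Replace $\phi$ by one of its values on each such node contained in $S$, and discard the rest of $S$.
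The error is at most
$$
C\sup|\nu|\Bigl[\int\diam R_{L_*}(x)\,dP(x)+P\{x\in S:R_{L_*}(x)\not\subseteq S\}\Bigr].
$$
The bracket is bounded and has mean $O(n^{-c})$, so its $L^2$ norm is $O(1/k)$ for large $A$.
\end{proof}

Part (c) takes the place of honesty.
However the leaves are selected, the fitted noise averages to much less than its pointwise size.

Given $\Xc$ and $(\eps_j)_{j\in J_b}$, the sum in \eqref{eq.Q} is sub-Gaussian.
Lemma~\ref{lem.geometry}(b) therefore gives, for a fixed box $S$ with $P(S)\ge n^{-1/2}$,
\begin{equation}\label{eq.Qbound}
\sqrt{\frac kn}\,\Bigl|\sum_{i:\,X_i\in S}w_i\eps_i\nu_b(X_i)\Bigr|\lesssim\sqrt{P(S)}\quad\text{w.o.p.\ and in every }L^q .
\end{equation}
The same holds if $\nu_b$ is multiplied by an indicator determined by the tree.

\begin{lemma}[Conditioning on a Few Sums]\label{lem.sums}
Let $\eps_i=\xi_i+\tau\zeta_i$, $i\le m$, where all $\xi_i$ and $\zeta_i$ are independent, $\zeta_i\sim\Nc(0,1)$, $\E\xi_i=0$, and $\E|\xi_i|^3\le C$.
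Put $\sigma_i^2=\E\eps_i^2$.
For every $u\in\mathbb{R}^m$ and every orthogonal projection $H$ of rank at most $r$,
$$
\E\bigl|\E[u^\top\eps\mid H\eps]\bigr|\le C\bigl|H(\sigma_i^2u_i)_i\bigr|+Cr\max_i|u_i| .
$$
\end{lemma}

\begin{proof}
It suffices to bound $\E[u^\top\eps\,\varphi(H\eps)]$ for measurable $\varphi$ with $|\varphi|\le1$.
Let $\Psi(x)=\E\varphi(H(x+\tau\zeta))$.
Differentiating the Gaussian density on the range of $H$ gives
$$
\tau^2\nabla\Psi(x)=\E[\tau\zeta\,\varphi(H(x+\tau\zeta))],\qquad
|v^\top\nabla\Psi|\le\frac{|Hv|}\tau,\qquad
|\partial_i^2\Psi|\le\frac{2H_{ii}}{\tau^2}.
$$
A Taylor expansion in $\xi_i$ gives $|\E[\xi_i\Psi(\xi)]-\E\xi_i^2\,\E\partial_i\Psi(\xi)|\le CH_{ii}$.
Hence
\begin{align*}
\E[u^\top\eps\,\varphi(H\eps)]&=\E[u^\top\xi\,\Psi(\xi)]+\tau^2\E[u^\top\nabla\Psi(\xi)]\\
&\le\sum_i\sigma_i^2u_i\,\E\partial_i\Psi(\xi)+C\sum_i|u_i|H_{ii}.
\end{align*}
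Now use the gradient bound and $\sum_iH_{ii}\le r$.
\end{proof}

\subsection{Recovering the Upper Splits}

Divide $[0,1]^d$ into $M^d$ cubes of side $1/M$.
A \emph{layer} is a set $\{x:(j-1)/M<x_e\le j/M\}$, so it contains a fraction $1/M$ of the cubes.
To \emph{open} a cube is to read every $\eps_i$ with $X_i$ in it.
For $r$ given trees, let $U$ be the array of sums $\Sigma_b(\cube)$ over these trees $b$ and all cubes $\cube$.

\begin{proposition}\label{prop.query}
Suppose that $r$, $M$, and $2^L$ are bounded by fixed powers of $\ell$.
There is a procedure that starts from $\Xc$ and $U$, opens cubes one at a time using only what it has seen, and outputs $L$ levels of splits for each of the $r$ trees.
W.o.p., these are the true splits, and the set $\Oc$ of opened cubes satisfies
$$
|\Oc|/M^d\lesssim r\,(2/\sqrt\omega)^L\,M^{-1/2}.
$$
\end{proposition}

\begin{proof}
\emph{Step 1. The procedure.}
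Treat the trees one after another, each from the root down.
By Lemma~\ref{lem.uniform}, there is $u=\ell^C\sqrt{n/M}$ such that, w.o.p., $|\Sigma(R')|\le u$ for every box $R'$ contained in a layer.
For any box $R'$, let $\hat\Sigma(R')$ be the sum of $\Sigma(\cube)$ over the cubes contained in $R'$.
The rest of $R'$ is a disjoint union of at most $2d$ boxes, each inside a layer.
Thus $|\hat\Sigma(R')-\Sigma(R')|\le2du$ on this event.

Suppose that the procedure has reached a node $R$ of depth less than $L$, with $N$ observations.
Fix a candidate coordinate $e$, and let $R_t$ be the left child of cut $t$.
By \eqref{eq.gain},
$$
D_t=m_t+\Sigma(R_t)-(t/N)\Sigma(R),
$$
where the contribution $m_t$ of $\mu$ is determined by $\Xc$ and $R$.
(The procedure is a proof device and may use $\mu$.)
Define $\hat D_t$ with $\hat\Sigma$ in place of $\Sigma$.
On the event above, $|\hat D_t-D_t|/v_t\le\delta:=4du/\sqrt{\omega N/2}$.

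\emph{Retain} the admissible $t$ for which $|\hat D_t|/v_t$ is within $2\delta$ of its maximum along $e$.
Open every layer in direction $e$ that contains a retained cut.
For retained $t$, any cube that meets $R_t$ or $R$ without being contained in it is crossed by this cut or by an ancestor's cut, and so it is open.
Hence $D_t$ can now be computed exactly.
Choose the best retained cut over all candidate coordinates, and proceed to the children.

This defines the procedure for every data set.
On the event above all maximizing cuts are retained, so the output is correct.

\emph{Step 2. Opened layers are visits of a random walk.}
Remain on that event, and let $\gamma_*=\max_t|D_t|/v_t$ along $e$.
A retained cut has $|D_t|\ge(\gamma_*-4\delta)v_t\ge\gamma_*v_t-Cu$.
Put
$$
\Sigma_j=\Sigma\bigl(R\cap\{x_e\le(j-1)/M\}\bigr),\qquad
\varphi_\pm(t)=\pm\gamma_*v_t-m_t+(t/N)\Sigma(R).
$$
If cut $t$ lies in layer $j$, then $|\Sigma(R_t)-\Sigma_j|\le u$.
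Suppose that layer $j$ contains a retained cut $t$ with $D_t\ge0$.
Then $\Sigma_j\ge\varphi_+(t)-Cu$.
Also $\Sigma_j\le\varphi_+(t')+u$ for every admissible cut $t'$ in the layer, because $D_{t'}\le\gamma_*v_{t'}$.
Therefore
\begin{equation}\label{eq.visit}
|\Sigma_j-z_j|\le Cu,\qquad z_j=\min\{\varphi_+(t'):t'\text{ admissible and in layer }j\}.
\end{equation}
If $D_t<0$, the same holds with $z_j$ the maximum of $\varphi_-$.

Given the observations in $R$, the sequence $(z_j)$ depends on the noise only through $\gamma_*$ and $\Sigma(R)$.
Both are at most $n$ in absolute value w.o.p., uniformly over boxes.
Rounding them to multiples of $1/n$ changes $z_j$ by at most one.
There are at most $(n+1)^{2d}$ possible sets of observations in $R$.
It thus suffices to bound the number of visits \eqref{eq.visit} for $n^C$ choices of a set of observations, a coordinate, and a target sequence, each fixed given $\Xc$.

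\emph{Step 3. Counting visits.}
Fix one such choice with $N\ge c\omega^Ln$, and condition on $\Xc$.
By Lemma~\ref{lem.uniform}(a), every layer that meets $R$, except possibly the first and last, contains at least $cN/M$ of its observations.
The walk $(\Sigma_j)$ has independent increments, and $\Sigma_{j+i}-\Sigma_j$ has an independent Gaussian component with variance at least $c(i-1)N/M$.
After any stopping time, the expected number of further visits is therefore at most
$$
1+\sum_{i=2}^M\frac{Cu\sqrt M}{\sqrt{(i-1)N}}\le m_0:=1+\frac{CuM}{\sqrt N}.
$$
By Markov's inequality, $\lceil2m_0\rceil$ further visits occur with conditional probability at most $1/2$.
Iterating, the total exceeds $1+\lceil\ell^2\rceil\lceil2m_0\rceil$ with probability at most $2^{-\ell^2}$.
This survives the union bound.

Thus, w.o.p., each node opens $\lesssim m_0\lesssim\omega^{-L/2}\sqrt M$ layers.
There are fewer than $r2^L$ nodes, and each layer is a fraction $1/M$ of the cubes.
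\end{proof}

\subsection{Proof of Theorem~\ref{thm.local}}

\begin{proof}
Run the procedure of Proposition~\ref{prop.query}, with $M$ a multiple of $G$.
Let $\Fc$ be generated by $\Xc$, $U$, $\Oc$, and the noise in the opened cubes.

\emph{Step 1. Independence.}
Given $\Xc$ and $U$, the noise vectors of different cubes are independent, because each entry of $U$ involves one cube.
For a fixed set $O$ of cubes, the event $\{\Oc=O\}$ is determined by $\Xc$, $U$, and the noise in $O$.
Hence, given $\Fc$, the unopened cubes remain independent, with unchanged conditional laws.

Complete each output of the procedure by growing CART below depth $L$.
Let $\nu_b^\circ$ be the resulting fitted noise, set to zero on every depth-$L$ node that is not contained in one slab.
Define $Q_b^\circ(w,g)$ by \eqref{eq.Q} with $\nu_b^\circ$ in place of $\nu_b$.
Given $\Fc$, it is a function of the noise in $S_g$ alone, and $S_g$ is a union of cubes.
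So $\tilde Q_b(w,g)=Q_b^\circ(w,g)-\E[Q_b^\circ(w,g)\mid\Fc]$ satisfies (a).

Fix $b$, $w$, and $g$, and drop them from the notation.
W.o.p., $Q-Q^\circ$ is the part of \eqref{eq.Q} with $R_L(X_i)\not\subseteq S_g$.
Conditioning on the design and the data in $J_b$, and using Lemma~\ref{lem.geometry}(a) and (b),
\begin{equation}\label{eq.trim}
\|Q-Q^\circ\|_2\lesssim\varrho^{L/4}.
\end{equation}
It remains to show that $\E[Q\mid\Fc]$ is small.

\emph{Step 2. The opened cubes.}
Let $\Hc$ be generated by $\Xc$, $U$, and $(\eps_j)_{j\in J_b}$.
Split $Q=\sum_{\cube\subseteq S_g}Q_\cube$ according to the cube containing $X_i$.
The tree is $\Hc$-measurable, and the argument of Step 1 applies given $\Hc$.
With sums restricted to cubes in $S_g$,
\begin{equation}\label{eq.condmean}
\E[Q\mid\Fc\vee\Hc]=\sum_\cube\E[Q_\cube\mid\Hc]+\sum_{\cube\in\Oc}\bar Q_\cube,\qquad
\bar Q_\cube=Q_\cube-\E[Q_\cube\mid\Hc].
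\end{equation}
Taken in the order of opening, the terms of the last sum are martingale differences.
Its second moment is therefore
$$
\sum_\cube\E\bigl[\one\{\cube\in\Oc\}\bar Q_\cube^2\bigr]
\lesssim M^{-d}\sum_\cube\Pb(\cube\in\Oc)^{1/2}
\le\bigl(\E|\Oc|/M^d\bigr)^{1/2},
$$
by Cauchy--Schwarz and \eqref{eq.Qbound}.

\emph{Step 3. The cube sums.}
Fix $\cube$ and condition on $\Xc$ and $(\eps_j)_{j\in J_b}$.
Apply Lemma~\ref{lem.sums} to the indices $i\notin J_b$ with $X_i\in\cube$.
Take $u_i=\sqrt{k/n}\,w_i\nu_b(X_i)$, and let $H$ project onto the span of the indicators of the $r$ bags, restricted to these indices.
Knowing $H\eps$ is the same as knowing the entries of $U$ for this cube, and the other entries are conditionally independent of its noise.

To bound $|H(\sigma_i^2u_i)_i|$, condition instead on the design, the data in $J_b$, and the set of indices that fall in $\cube$.
Then $H$, $w$, and $\nu_b$ are fixed.
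The variables $\sigma^2(X_i)\nu_b(X_i)$ are i.i.d.\ with mean $m_\cube=P(\cube)^{-1}\int_\cube\sigma^2\nu_b\,dP$.
Their means contribute at most $C\sqrt k\,|m_\cube|$ to the norm.
Their centered parts contribute a vector with mean squared norm at most $Cr(k/n)\sup\nu_b^2$.
By Lemma~\ref{lem.geometry}(b) and (c),
$$
\bigl\|\E[Q_\cube\mid\Hc]\bigr\|_1\lesssim M^dk^{-1/2}+rn^{-1/2}.
$$

\emph{Step 4. Conclusion.}
Combining \eqref{eq.trim}, \eqref{eq.condmean}, and Proposition~\ref{prop.query},
$$
\|Q-\tilde Q\|_1\lesssim\varrho^{L/4}+\bigl\{r(2/\sqrt\omega)^LM^{-1/2}\bigr\}^{1/4}+rM^{2d}k^{-1/2}.
$$
Take $L=\lceil\kappa_1\log\ell\rceil$ and $M=G\lceil\ell^{\kappa_2}\rceil$.
Choosing first $\kappa_1$, then $\kappa_2$, and then $A$ large makes this smaller than any prescribed power of $1/\ell$.
By \eqref{eq.Qbound}, $\|Q-\tilde Q\|_8\lesssim1$.
The inequality $\|\cdot\|_4\le\|\cdot\|_1^{1/7}\|\cdot\|_8^{6/7}$ now gives (b).
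\end{proof}

\subsection{A Lower Bound on the Variance}

\begin{lemma}\label{lem.lower}
There are constants $C_1$ and $C_2$ with the following property.
If $G\ge\ell^{C_2}$ is a power of two bounded by a fixed power of $\ell$, and $A$ is large enough, then
$\Pb\bigl(\sum_gT_g^2\ge\ell^{-C_1}\bigr)\to1$.
\end{lemma}

\begin{proof}
I construct quadratic forms $F_g$ with which every tree is positively correlated.
Averaging over trees cannot remove this correlation.

\emph{Step 1. Every tree fits noise.}
Fix a tree.
By Lemma~\ref{lem.geometry}(a) and Markov's inequality, the event
\begin{equation}\label{eq.smalldiam}
\int\diam R_{L_*}(x)\,dP(x)\le n^{-c}
\end{equation}
has probability $1-O(n^{-c})$.
Work on this event and that of Lemma~\ref{lem.uniform}.

On $\mathbb{R}^J$, let $\Pi_1$ take means within leaves, and let $\Pi_0$ take means within the maximal nodes with fewer than $k/\omega$ observations.
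There are at least $cn/k$ such nodes.
Each has at least $k$ observations and is split, so Lemma~\ref{lem.uniform}(c) gives $|(\Pi_1-\Pi_0)Y|^2\gtrsim n/k$.
They lie below depth $L_*$, so \eqref{eq.counts} and \eqref{eq.smalldiam} give
$|(\Pi_1-\Pi_0)\mu|^2\le|\mu-\Pi_0\mu|^2\le Cn^{1-c}$.
For large $A$ this is negligible, and
\begin{equation}\label{eq.fit}
\sum_{j\in J}\eps_j\nu(X_j)=|\Pi_1\eps|^2\ge|(\Pi_1-\Pi_0)\eps|^2\gtrsim n/k .
\end{equation}

\emph{Step 2. One space approximates every leaf.}
I use a hyperbolic cross of Haar functions \citep[see][]{dung}.
Let $\Lambda\le k$ be a power of $\ell$ to be chosen; the constants hidden in $\lesssim$ will not depend on it.
Choose $m$ with $\Lambda n/k\le2^m<2\Lambda n/k$, and put $m'=m-\log_2G$.
Identify $S_g$ with the unit cube by rescaling.
In one dimension, level $0$ consists of the constant function and level $j\ge1$ of the usual $2^{j-1}$ Haar functions.
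Let $\Vc_g$ be spanned by the tensor products with levels $(j_1,\dots,j_d)$ such that $\sum_ej_e\le m'$, extended by zero outside $S_g$.

A level vector with sum $s$ has at most $2^s$ orthonormal functions, and their squares sum to at most $2^s$ at each point.
In the original coordinates this gives
\begin{equation}\label{eq.cross}
\dim\Vc_g\lesssim2^m/G,\qquad \sup f^2\lesssim2^m\textstyle\int f^2dx\quad(f\in\Vc_g).
\end{equation}
The indicator of an interval has at most two nonzero coefficients at each level.
So, on the unit cube, the component of the indicator of a box at a level vector with sum $s$ has squared norm at most $4^d2^{-s}$ and is bounded by one.
Summing over levels, the Lebesgue projection onto $\Vc_g$ of $\one_R$, for a box $R\subseteq S_g$, has squared error $\lesssim2^{-m}$ and supremum $\lesssim1$.

Let $H_g$ be the orthogonal projection onto $\Vc_g$ in $L^2(\sigma^2dP)$, and put $e_R=\one_R-H_g\one_R$.
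The measure $\sigma^2dP$ is comparable to Lebesgue measure, so $Pe_R^2\lesssim2^{-m}$.
Applying \eqref{eq.cross} to the difference of the two projections gives $\sup|e_R|\lesssim1$.
Bernstein's inequality then yields, w.o.p.,
\begin{equation}\label{eq.eR}
\Bigl|\sum_{j\in J}\eps_je_R(X_j)\Bigr|\lesssim\sqrt{n2^{-m}}+1\lesssim\sqrt{k/\Lambda}
\end{equation}
for all $g$ and all boxes $R\subseteq S_g$ with corners on a grid of mesh $n^{-4}/G$.
The bound extends to all boxes in $S_g$.
Indeed, rounding a box changes $\one_R$ at $\lesssim1$ observations by Lemma~\ref{lem.uniform}(a), and it changes $H_g\one_R$ uniformly by $\lesssim n^{-3/2}$ by \eqref{eq.cross}.

For tree $b$, define
$$
\Gamma_b=\frac kn\sum_g\sum_{j\in J_b}\eps_j\,(H_g\nu_b)(X_j).
$$
A leaf $R$ meets at most $2+G\diam R$ slabs.
By \eqref{eq.counts} and \eqref{eq.smalldiam}, there are thus at most $Cn/k$ nonempty intersections of a leaf with a slab.
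On each, $\nu_b$ is a constant of size $\lesssim k^{-1/2}$.
Applying \eqref{eq.eR} to each intersection and using \eqref{eq.fit}, we get $\Gamma_b\ge\ell^{-C}-\ell^C\Lambda^{-1/2}$.
Fix $\Lambda$ so that the second term is at most half the first.
Then, for a constant $C_0$,
\begin{equation}\label{eq.Gamma}
\Pb(\Gamma_b<\ell^{-C_0})=O(n^{-c}).
\end{equation}
From now on $\Lambda$ is absorbed into $\lesssim$.

\emph{Step 3. The quadratic forms.}
Let $H_g(x,x')$ be the kernel of $H_g$ with respect to $\sigma^2dP$, and define
$$
F_g=\sqrt{\frac kn}\,\frac1n\sum_{i\ne j}H_g(X_i,X_j)\eps_i\eps_j,\qquad
\Phi_b(x)=\sum_g\sum_{j\in J_b}H_g(x,X_j)\eps_j .
$$
By orthonormality and \eqref{eq.cross},
$$
\E F_g^2\le\frac{2k}n\dim\Vc_g\lesssim\frac1G,\qquad
\E\int\Phi_b^2\sigma^2dP\le n\sum_g\dim\Vc_g\lesssim\frac{n^2}k .
$$
Also $\Gamma_b=(k/n)\int\nu_b\Phi_b\sigma^2dP$, so $\|\Gamma_b\|_2\lesssim1$.

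Given $\Xc$ and $(\eps_j)_{j\in J_b}$, the products $Q_b(a_b,g)F_g$ are independent across $g$.
By \eqref{eq.Qbound}, their conditional variances have expected sum $\lesssim G^{-1}\sum_g\E F_g^2\lesssim1/G$.
Their conditional means sum to
$$
\frac{2k}{n^2}\sum_{i\notin J_b}a_{bi}\,\sigma^2(X_i)\nu_b(X_i)\Phi_b(X_i).
$$
Given the design and the data in $J_b$, this is a sum of independent terms with mean $2\bar a_b\Gamma_b$ and expected variance $\lesssim1/n$.
Averaging over $b$ with Minkowski's inequality,
$$
\Bigl\|\sum_gT_gF_g-\frac2B\sum_b\bar a_b\Gamma_b\Bigr\|_2\lesssim G^{-1/2}.
$$

\emph{Step 4. Conclusion.}
By \eqref{eq.Gamma}, $\bar a_b\ge1/2$, and Cauchy--Schwarz, $\E(\ell^{-C_0}-2\bar a_b\Gamma_b)_+=O(n^{-c})$ uniformly in $b$.
For large $C_2$, it follows that $\sum_gT_gF_g\ge\ell^{-C_0}/2$ with probability tending to one.
By Markov's inequality, $\sum_gF_g^2\le\ell^C$ with probability tending to one.
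Finally, $\sum_gT_g^2\ge(\sum_gT_gF_g)^2/\sum_gF_g^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.clt}}

\begin{proof}
The exponents are chosen in the following order.
First take $\kappa_0\ge C_2$ so large that each of the finitely many terms shown below, here or in the proof of Theorem~\ref{thm.ci}, to be $\lesssim G^{-1/2}$ is $o(\ell^{-2C_1})$.
Let $r=KG^4$, or $r=G^4$ for out-of-bag evaluation.
Next take $\kappa$ with $\ell^\kappa\ge\max(r,G^5)$.
Finally take $A$ large enough for Theorem~\ref{thm.local} and Lemma~\ref{lem.lower}, with $\ell^{A/2}\ge r$.

\emph{Step 1. Reduction to fitted noise.}
Let $\hat a_{bi}=B\one\{i\in I_b\}/\#\{b':i\in I_{b'}\}$, so that $\hat\mu_i=B^{-1}\sum_b\hat a_{bi}h_b$.
For $K$-fold cross-fitting, $\hat a_{bi}=a_{bi}$.
For out-of-bag evaluation, Hoeffding's inequality gives $\max_{b,i}|\hat a_{bi}-a_{bi}|\lesssim B^{-1/2}$ w.o.p.
This event depends only on the design, and all bounds involving $\hat a$ are understood on it.
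Expanding the score,
\begin{equation}\label{eq.expand}
\hat f_i(W_i)=\frac1B\sum_b\hat a_{bi}\,\eps_i(h_b-\beta_b)(X_i)-\frac1{B^2}\sum_{b,b'}\hat a_{bi}\hat a_{b'i}\,\psi_{bb'}(X_i),
\end{equation}
where $\psi_{bb'}=(h_b-\beta_b)\{\beta_{b'}-\mu+\lambda(h_{b'}-\beta_{b'})\}$.
In case (N), Lemma~\ref{lem.geometry}(b) gives
\begin{equation}\label{eq.rem}
\|h_b-\beta_b-\nu_b\|_2+\|\psi_{bb'}\|_2\lesssim k^{-1}+k^{-1/2}\ell^{-A}\lesssim k^{-1/2}/G .
\end{equation}
Given the design, the observations in $I_b$ are independent of $(h_b,\beta_b,\nu_b)$, and those in $I_b\cap I_{b'}$ are independent of $\psi_{bb'}$.
For each tree or pair of trees, the centered sum over $i$ is therefore a sum of conditionally independent terms.
Put $\hat\nu_i=B^{-1}\sum_ba_{bi}\nu_b$.
Minkowski's inequality over trees and pairs gives
\begin{align}
\Bigl\|\sqrt{nk}\,(\hat\theta-\theta)-\sum_gT_g\Bigr\|_2&\lesssim1/G,\label{eq.reduce}\\
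\max_i\sqrt k\,\bigl\|\hat f_i(W_i)-\eps_i\hat\nu_i(X_i)\bigr\|_2&\lesssim1/G.\label{eq.reduce2}
\end{align}

\emph{Step 2. Decoupling.}
Select $r$ trees, equally divided among the folds in the $K$-fold case.
Given the data, the variables $Q_b(a_b,g)$ are independent across $b$.
They are identically distributed within each fold, and across all trees for out-of-bag evaluation.
Their average over the selected trees thus has the same conditional mean as $T_g$, and the two differ by $\lesssim r^{-1/2}$ in $L^4$.
Apply Theorem~\ref{thm.local} to the selected trees, and let $\tilde T_g$ be the average of their $\tilde Q_b(a_b,g)$.
Given $\Fc$, the $\tilde T_g$ are independent and centered.
Moreover,
\begin{equation}\label{eq.Ttilde}
\|T_g-\tilde T_g\|_4\lesssim G^{-2},\qquad\|T_g\|_4+\|\tilde T_g\|_4\lesssim G^{-1/2}.
\end{equation}

\emph{Step 3. Normality.}
Let $s^2=\sum_g\E[\tilde T_g^2\mid\Fc]$.
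Conditional independence and \eqref{eq.Ttilde} give
$$
\Bigl\|s^2-\sum_gT_g^2\Bigr\|_2\lesssim G^{-1/2},\qquad\sum_g\E|\tilde T_g|^3\lesssim G^{-1/2}.
$$
By Lemma~\ref{lem.lower} and the choice of $\kappa_0$, in probability,
$$
s^{-2}\sum_gT_g^2\to1,\qquad s^{-3}\sum_g\E[|\tilde T_g|^3\mid\Fc]\to0 .
$$
The Berry--Esseen theorem, applied given $\Fc$, yields $\sum_g\tilde T_g/s\leadsto\Nc(0,1)$.
By \eqref{eq.reduce} and \eqref{eq.Ttilde}, $\sqrt{nk}(\hat\theta-\theta)-\sum_g\tilde T_g=o_p(s)$, which proves the CLT.
The bounds on $V_n$ follow from Lemma~\ref{lem.lower} and $\E\sum_gT_g^2\lesssim1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.ci}}

\begin{proof}
Steps 1--3 treat case (N), with the exponents chosen as above.
Write $\xi_n\approx\xi_n'$ if $\xi_n-\xi_n'=O_p(\ell^CG^{-1/2})$.
By Theorem~\ref{thm.clt} and Lemma~\ref{lem.lower}, it suffices to show that $k\hat V/n\approx\sum_gT_g^2$.
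With products of weights taken entrywise, put
$$
Q_{bb',g}=Q_b(a_bc_{b'},g),\qquad
\Delta_{bb'}(w,w')=\frac kn\sum_iw_iw_i'\,\eps_i^2\,\nu_b(X_i)\nu_{b'}(X_i).
$$

\emph{Step 1. Replacing the scores.}
By \eqref{eq.Qbound} and \eqref{eq.reduce2}, $k\hat\theta^2\approx0$ and
$$
\frac kn\sum_i\{\hat f_i(W_i)-\hat\theta\}^2\approx\frac kn\sum_i\eps_i^2\hat\nu_i(X_i)^2=\frac1{B^2}\sum_{b,b'}\Delta_{bb'}(a_b,a_{b'}).
$$
For $b\ne b'$, the $c_{b'i}$ are bounded, centered, independent across $i$, and independent of the data and of tree $b$.
By \eqref{eq.rem}, replacing $f_b(W_i)$ with $\eps_i\nu_b(X_i)$ therefore changes $\sqrt{k/n}\,Z_{bb'}$ by $\lesssim1/G$ in $L^2$.
Cauchy--Schwarz bounds the resulting change in both terms of \eqref{eq.Chat}.
Terms with $b=b'$ contribute $\lesssim1/B$ in $L^1$ to any of the averages here.
Hence
\begin{equation}\label{eq.Vexpand}
\frac{k\hat V}n\approx\frac1{B^2}\sum_{b\ne b'}\Bigl[\Delta_{bb'}(a_b,a_{b'})+\sum_gQ_{bb',g}Q_{b'b,g}-\Delta_{bb'}(a_bc_{b'},a_{b'}c_b)+R_{bb'}\Bigr],
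\end{equation}
where $R_{bb'}=\sum_{g\ne g'}Q_{bb',g}Q_{b'b,g'}$.

\emph{Step 2. Terms within slabs.}
Let $w$ and $w'$ be weights for trees $b$ and $b'$.
Condition on $\Xc$ and the noise in $J_b\cup J_{b'}$.
Both trees are then fixed, and the products $Q_b(w,g)Q_{b'}(w',g)$ are independent across $g$.
By \eqref{eq.Qbound}, their sum is within $\lesssim G^{-1/2}$ in $L^2$ of its conditional mean,
$$
\sum_gQ_b(w\one_{J_{b'}},g)\,Q_{b'}(w'\one_{J_b},g)+\frac kn\sum_iw_iw_i'\,\sigma^2(X_i)\nu_b(X_i)\nu_{b'}(X_i).
$$
The second term is within $\lesssim n^{-1/2}$ of $\Delta_{bb'}(w,w')$ in $L^2$.
Since $c_{b'}=1$ on $J_{b'}$ and $c_b=1$ on $J_b$, the first term is the same for $(w,w')=(a_b,a_{b'})$ and for $(w,w')=(a_bc_{b'},a_{b'}c_b)$.
The first three terms in the bracket of \eqref{eq.Vexpand} therefore sum to $\sum_gQ_b(a_b,g)Q_{b'}(a_{b'},g)$, up to $\lesssim G^{-1/2}$ in $L^2$.
Their average over $b\ne b'$ is $\approx\sum_gT_g^2$.

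\emph{Step 3. Terms across slabs.}
Writing $R_{bb'}$ as a product of two totals minus its diagonal, \eqref{eq.Qbound} gives $\|R_{bb'}\|_2\lesssim1$.
Take four distinct trees, labeled $1,2,3,4$, and apply Theorem~\ref{thm.local} to them.
Let $x_g,y_g,x_g',y_g'$ be the approximations of $Q_{12,g},Q_{21,g},Q_{34,g},Q_{43,g}$.
Substituting them changes $\E[R_{12}R_{34}]$ by $\lesssim G^4\ell^{-\kappa}\le1/G$.

Write $\langle x,x'\rangle=\sum_g\E[x_gx_g'\mid\Fc]$.
A product in which some slab appears exactly once has conditional mean zero.
Hence
$$
\E\Bigl[\sum_{g\ne g'}x_gy_{g'}\sum_{g\ne g'}x_g'y_{g'}'\Bigm|\Fc\Bigr]
=\langle x,x'\rangle\langle y,y'\rangle+\langle x,y'\rangle\langle y,x'\rangle-\mathrm{rem},
$$
where $\mathrm{rem}$ collects the terms with $g=g'$ and has $L^1$ norm $\lesssim1/G$.

By Jensen's inequality, $\|\langle x,x'\rangle\|_2\le\|\sum_gx_gx_g'\|_2$, which differs from $\|\sum_gQ_{12,g}Q_{34,g}\|_2$ by $\lesssim1/G$.
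Given the data and the randomness of trees $1$, $3$, and $4$, only $c_2$ is random in the last sum.
Its terms are then independent and centered, so its $L^2$ norm is $\lesssim G^{-1/2}$.
The other three brackets are bounded in the same way, using $c_1$ when $y$ appears.
Thus $|\E[R_{12}R_{34}]|\lesssim1/G$.
Pairs of pairs that share a tree form a fraction $O(1/B)$, and so
$$
\E\Bigl[\Bigl(\frac1{B^2}\sum_{b\ne b'}R_{bb'}\Bigr)^2\Bigr]\lesssim\frac1G+\frac1B .
$$
This completes case (N).

\emph{Step 4. The regular case.}
In case (R), put $f_\infty=f_{\mu,\beta_\infty}$.
Its variance is finite and at least $\tau^2P(\mu-\beta_\infty)^2>0$.
By Lemma~\ref{lem.geometry}(b), $\|h_b-\mu\|_4\to0$.
The argument following \eqref{eq.expand} then gives
$$
n(\hat\theta-\theta)=\sum_i\{f_\infty(W_i)-Pf_\infty\}+o_p(\sqrt n),\qquad
\frac1n\sum_i\{\hat f_i(W_i)-f_\infty(W_i)\}^2=o_p(1).
$$
It remains to show that $\hat C=o_p(n)$.
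As in Step 1, replacing $f_b$ with $f_\infty$ changes $\hat C$ by $o_p(n)$.
The term for $(b,b')$ then becomes
$$
\sum_{i\ne j}a_{bi}\,c_{bj}\,a_{b'j}\,c_{b'i}\,f_\infty(W_i)f_\infty(W_j).
$$
Given the data, it has mean zero, because $c_{bj}$ is independent of the other three weights.
The multipliers $a_{bi}c_{b'i}$ are bounded, centered, and independent across $i$, so each contrast has conditional fourth moment at most $C\{\sum_if_\infty(W_i)^2\}^2$.
The same bound therefore holds for the conditional second moment of the displayed term.
Terms for disjoint pairs of trees are conditionally independent, so their average is $O_p(n/\sqrt B)$.
The classical CLT and Slutsky's lemma finish the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor.test}}

\begin{proof}
If $\mu\ne\gamma^\top\phi$, case (R) holds.
Then $\hat\theta\to P(\mu-\gamma^\top\phi)^2>0$ and $\se\to0$ in probability.

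If $\mu=\gamma^\top\phi$, case (N) holds, and by Theorem~\ref{thm.ci} it suffices to show that $\theta/\se\to0$ in probability.
By \eqref{eq.expand}, $|\theta|\le CB^{-2}\sum_{b,b'}|P\psi_{bb'}|$ w.o.p., where
$$
P\psi_{bb'}=(\hat\gamma_{b'}-\gamma)^\top\int\phi\,\bigl\{\nu_b+(h_b-\mu-\nu_b)-(\beta_b-\mu)\bigr\}\,dP .
$$
Lemma~\ref{lem.geometry}(b) and (c) give $\E|P\psi_{bb'}|\lesssim n^{-1/2}(k^{-1}+n^{-1/2})$.
With probability tending to one, $\se\ge\frac12\ell^{-C_1/2}(nk)^{-1/2}$.
Hence $\theta/\se=O_p\bigl(\ell^C\{k^{-1/2}+\sqrt{k/n}\}\bigr)$, which is $o_p(1)$ for large $A$.
\end{proof}

\end{document}
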